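# The Exact Variance Exponent of Self-Verification in the Truthful Elicitation of Costly Gaussian Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

A centre that cannot observe an outcome must score the estimates it buys against one another. Papakonstantinou, Rogers, Gerding and Jennings (2011) found by simulation that this makes payments more variable, and that fusing the other agents' reports does better than pairwise peer prediction. We ask how much of this variance is unavoidable. The centre hires the $M$ cheapest of $N$ risk neutral agents, who have private linear costs in a known interval, independent Gaussian errors, a flat prior and a common precision limit above the required precision. Among ex post incentive compatible, individually rational mechanisms whose expected payment is at most $1+\varepsilon$ times the Vickrey payment, the least payment variance is $\exp((C+o(1))/\varepsilon)$ as $\varepsilon\to0$. We determine $C$ in closed form for an observed outcome, for fusion and for pairwise scoring, with and without random audits. Losing the outcome raises the least variance to an explicit power greater than one. Rules that decrease with the size of the disagreement never attain the optimal exponent, whereas rules built from Hermite functions approach it arbitrarily closely.

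*Key words:* Mechanism Design, Scoring Rules, Peer Prediction, Moral Hazard

## 1. Introduction

A buyer of forecasts or measurements usually knows neither what they cost to produce nor how carefully they were made. Papakonstantinou et al. (2011) deal with both difficulties by following a Vickrey auction with a scaled scoring rule. They observe two side effects. First, a cheap winner with spare capacity supplies more precision than is needed, so the centre pays more than the auction price. Second, payments become more variable when reports are checked against other reports, especially when this is done one pair at a time. They study these effects separately, and for particular rules.

The two effects are linked. Suppose that the required precision is 1, the auction price is $p$, and a winner's cost per unit of precision is $c<p$. Let $r$ be the difference between its report and a reference whose error has variance $s$. Up to constants, compare the payments

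$$-p\,(r^2-s)\qquad\text{and}\qquad-\frac p6\,(r^4-6sr^2+3s^2).$$

At precision $\theta$ they are worth $-p/\theta$ and $-p/(2\theta^2)$, so the agent chooses $(p/c)^{1/2}$ and $(p/c)^{1/3}$ respectively. The second rule wastes less, but at $s=\theta=1$ its variance is $56p^2/3$ rather than $8p^2$. It also pays most when $r^2=3s$, and not when the report matches the reference. Honest reporting is nevertheless optimal, since a report with true error $x$ earns $-px^4/6$ on average.

We therefore ask: *for a given overpayment, how much variance does the absence of the outcome force on the best mechanism?* Let costs lie in $[1,H]$ and precision be limited to $\Theta>1$. For the model of Section 2, our contributions are the following.

- We prove that the least variance $V(\varepsilon)$ compatible with relative overpayment $\varepsilon$ satisfies $\varepsilon\ln V(\varepsilon)\to(1-1/H)\chi(s)$ as $\varepsilon\to0$, where

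$$\chi(s)=(1+s)\frac{\alpha}{\sinh\alpha},\qquad\cosh\alpha=\frac{1+s}{1-1/\Theta},\qquad\alpha>0.\tag{1}$$

  Here $s$ is the variance of the best available reference (Table 1). The lower bound covers arbitrary menus of translation invariant payment rules, as well as randomised audits.
- We show that fusion achieves the optimal exponent, whereas any number of pairwise comparisons has the exponent of a single peer.
- We show that for rules which decrease with $|r|$, the coefficient $\chi(s)$ is replaced by the strictly larger $1+s$. The quadratic, spherical, logarithmic and parametric rules all have this shape.

Section 2 states the problem, Section 3 constructs the scoring rules, and Section 4 builds a mechanism from them. Section 5 proves the matching lower bound. Section 6 discusses related work and Section 7 concludes.

## 2. The Elicitation Problem

Fix integers $N>M\ge2$ and finite numbers $H,\Theta>1$. An unknown real quantity $x_0$ has a flat prior. Agent $i$ is risk neutral and has a private cost $c_i\in[1,H]$. For any $0<\theta\le\Theta$, it can spend $c_i\theta$ to observe $x_i\sim\mathcal N(x_0,1/\theta)$. Errors are independent, and the choice of $\theta$ is hidden.

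A mechanism first collects cost reports. The $M$ lowest are the *winners*, with ties broken by index, and $p$ denotes the next lowest report. The centre then privately recommends a precision to each agent, possibly at random. A winner is always asked for at least 1. A loser may be asked for 0, in which case it submits nothing.

Payments depend on the cost reports, the centre's randomness, the reported estimates $\widehat x_i$ and, if it is observed, $x_0$. They are unchanged by a common translation of these locations. Under the flat prior it is therefore enough to consider misreports of the form $\widehat x_i=x_i+b$.

We require two properties at every cost profile.

1. *Incentive compatibility.* If the others are truthful and obedient, no agent gains by any joint change of its cost report, its precision and its shift $b$.
2. *Individual rationality.* Every agent's expected utility is non-negative.

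If precision could be verified, the Vickrey auction would pay $Mp$. A mechanism has *overpayment at most* $\varepsilon$ if its expected total payment is at most $(1+\varepsilon)Mp$ at every profile. It has *variance at most* $V$ if every agent's equilibrium payment has variance at most $V$ at every profile. The total payment then has variance at most $N^2V$, so bounding it as well would not affect our results.

A mechanism is *self-verifying* if it does not use $x_0$. We consider two restrictions of such mechanisms.

- It is *plain* if its recommendations are deterministic and only winners work.
- It is *pairwise* if, given the centre's randomness, agent $i$'s payment is a sum $\sum_jf_j(\widehat x_i-\widehat x_j)$ of square integrable terms.

**Table 1:** Classes of mechanism and their reference variances.

| Class | $s$ |
|---|---|
| Outcome observed | $0$ |
| Self-verifying | $1/((N-1)\Theta)$ |
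| Plain | $1/(M-1)$ |
| Pairwise | $1/\Theta$ |
| Plain and pairwise | $1$ |

The *fused report* of a set of agents is their mean report, weighted by recommended precision. A mechanism is *monotone* if, given the centre's randomness, each payment is a non-increasing function of the distance from the agent's report to the others' fused report (or to $x_0$, if observed). In the pairwise classes we instead require each $f_j(r)$ to be non-increasing in $|r|$.

For a given class, $V(\varepsilon)$ is the infimum of the variance over mechanisms with overpayment at most $\varepsilon$.

## 3. Scoring Rules with a Noisy Reference

### 3.1. Background

Let $Z$ be standard normal, let $\varphi_t$ be the $\mathcal N(0,t)$ density, and put $\varphi=\varphi_1$. A *rule* is a function $f$ of the residual between a report and a reference of variance $s$. Define

$$u(\tau,b)=\mathbb Ef(b+\sqrt{\tau+s}\,Z),\qquad F(\theta)=u(1/\theta,0),\qquad\operatorname{var}(f)=\operatorname{Var}f(\sqrt{1+s}\,Z).$$

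Thus $u(1/\theta,b)$ is the expected score at precision $\theta$ and shift $b$. If $\operatorname{var}(f)$ is finite, the Cauchy–Schwarz inequality shows that $u$ is finite and smooth for $0<\tau<2+s$.

Call $f$ *monotone* if it is non-increasing in $|r|$. Such a function is a limit of positive combinations of indicators of centred intervals, plus constants. Two standard facts follow, wherever the expectations exist. Convolution with a centred Gaussian preserves monotonicity (Anderson, 1955), and $w\mapsto\mathbb Ef(Z/\sqrt w)$ is concave.

To limit overpayment, the marginal reward must fall quickly once the required precision is reached. We say that bounded rules $f_n$ have *rate* $\lambda_n\to\infty$ if, for large $n$:

- **(a)** $u_n(1/\theta,b)\le F_n(\theta)$ for all $b$ and $0<\theta\le\Theta$;
- **(b)** $F_n'\ge1$ on $(0,1]$;
- **(c)** $F_n'(\theta)\le e^{-\lambda_n(\theta-1)}+o(1)$, uniformly on $[1,\Theta]$.

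### 3.2. Threshold Rules and Hermite Rules

We begin with a rare, large penalty, in the manner of Mirrlees (1999).

**Lemma 1.** *There are monotone rules with rate $\lambda_n=n$ and $\operatorname{var}(f_n)=O(e^{(1+s)n})$.*

*Proof.* Put $k=\sqrt{2(1+s)n}$ and

$$f_n(r)=-\frac{1+s}{k\varphi(k)}\,\mathbf 1\{|r|>k\sqrt{1+s}\}.$$

Monotonicity gives (a). With $w=(1+s)\theta/(1+s\theta)$,

$$F_n'(\theta)=\Big(\frac{1+s}{1+s\theta}\Big)^2w^{-1/2}e^{-k^2(w-1)/2}.$$

This is positive and decreasing, and equals 1 at $\theta=1$, which gives (b). Also $F_n'(1+x/n)\to e^{-x}$, uniformly in $x\ge0$ by monotonicity, which gives (c). The variance bound follows from $\Pr(|Z|>k)\le2\varphi(k)/k$. □

The better rules need only be monotone after they have been smoothed by the noise that the agent cannot remove.

**Lemma 2.** *For every $\chi'>\chi(s)$ there are rules with rate $\lambda_n$, where $\lambda_{n+1}/\lambda_n\to1$, such that $\operatorname{var}(f_n)\le e^{\chi'\lambda_n}$ for large $n$.*

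*Proof.* Fix $0<\delta<1/\Theta$ and set

$$\sigma=\frac{s+\delta}{1-\delta},\qquad w=\frac{(1-\delta)\theta}{1-\delta\theta}.$$

The residual divided by $\sqrt{1-\delta}$ has variance $1/w+\sigma$. Define $a,\kappa>0$ by $\cosh a=1+\sigma$ and $2\kappa^2=\coth a$. Fix $a'>a$, and let $\eta>0$ be small.

*Construction.* The orthonormal Hermite functions $\psi_n$ satisfy Mehler's formula

$$\sum_{n\ge0}\rho^n\psi_n(v)^2=\frac1{\sqrt{\pi(1-\rho^2)}}\exp\Big(-\frac{1-\rho}{1+\rho}\,v^2\Big),\qquad|\rho|<1.\tag{2}$$

Put

$$g(x)=\psi_n(\kappa x)^2e^{\eta\kappa^2x^2},\qquad I_n=\int x^2g(x)\,dx,\qquad A(\rho)=2\kappa^2\Big(\frac{1-\rho}{1+\rho}-\eta\Big)-1.$$

Note that $I_n\ge\kappa^{-3}(n+\frac12)$. Next define

$$q_A(r)=\frac1A\left[(1-A\sigma)^{-1/2}\exp\Big(-\frac{Ar^2}{2(1-A\sigma)}\Big)-1\right],$$

with the singularity at $A=0$ removed. This is square integrable against $\varphi_{1+\sigma}$ whenever

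$$\operatorname{Re}\frac A{1-A\sigma}>-\frac1{2(1+\sigma)}.$$

That condition describes the open disc $D$ with diameter $(-1/(2+\sigma),\,1/\sigma)$. On $D$, the function $q_A$ is analytic in $A$, its norm is locally bounded, and Gaussian integration gives

$$\mathbb E\,q_A(x+\sqrt\sigma Z)=\big(e^{-Ax^2/2}-1\big)/A.\tag{3}$$

Writing $[\rho^n]$ for the $n$th Taylor coefficient, our rule is

$$Q_n=\frac{2\sqrt2}{I_n}\,[\rho^n]\frac{q_{A(\rho)}}{\sqrt{1-\rho^2}},\qquad f_n(r)=(1-\delta)\,Q_n\Big(\frac r{\sqrt{1-\delta}}\Big).\tag{4}$$

*Variance.* The diameter of $1+D$ has endpoints $\coth a\tanh(a/2)$ and $\coth a\coth(a/2)$. Hence, when $\eta=0$, the map $A(\rho)$ takes $\{|\rho|<e^{-a}\}$ onto $D$. For small $\eta$ it takes $\{|\rho|\le e^{-a'}\}$ into a compact subset of $D$. Cauchy's estimate now gives

$$\operatorname{var}(f_n)=O(e^{2a'n}).\tag{5}$$

Moreover $0<A(0)<1/\sigma$ for small $\eta$. Thus $q_{A(\rho)}$ is uniformly bounded for $\rho$ near 0, and $f_n$ is bounded.

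*Incentives.* Let $h(x)=\mathbb EQ_n(x+\sqrt\sigma Z)$. By (2) and (3),

$$h'(x)=-\frac{2x\,g(x)}{I_n\,\varphi(x)}.$$

So $h$ is monotone, and (a) follows. Let $X$ have density $x^2g(x)/I_n$. Differentiating $F_n(\theta)=(1-\delta)\,\mathbb Eh(Z/\sqrt w)$ gives

$$F_n'(\theta)=(1-\delta+\delta w)^2\,w^{-1/2}\,\mathbb Ee^{-(w-1)X^2/2}.\tag{6}$$

We claim that $X^2$ is large with high probability. Let $m_n=\int\psi_n(v)^2e^{\eta v^2}dv$. Integrating (2) against $e^{\eta v^2}$, for small $\rho>0$, gives

$$\sum_nm_n\rho^n=(1-\rho)^{-1/2}\big(1-\eta-(1+\eta)\rho\big)^{-1/2}.$$

Both factors have non-negative coefficients, so

$$m_n\ge4^{-n}\binom{2n}n\Big(\frac{1+\eta}{1-\eta}\Big)^n\ge\frac{e^{2\eta n}}{2n+1}.$$

The region $v^2\le2(1-\eta)n$ contributes at most $e^{2\eta(1-\eta)n}$ to $m_n$, which is a vanishing fraction. Weighting by $v^2$ only reduces this fraction. Hence $\Pr(X^2/2\le\Lambda_n)\to0$, where $\Lambda_n=2(1-\eta)n\tanh a$.

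For $\theta\le1$ we have $w\le1$. By Jensen's inequality, (6) is then at least

$$\big[(1-\delta)^2e^{\mathbb EX^2/2}\big]^{1-w},$$

which proves (b) for large $n$. For $1\le\theta\le\Theta$, the prefactor in (6) is bounded and is at most $e^{2(w-1)}$, while $w-1\ge(\theta-1)/(1-\delta)$. This proves (c) with $\lambda_n=(\Lambda_n-2)/(1-\delta)$.

Finally, (5) gives

$$\limsup\frac{\ln\operatorname{var}(f_n)}{\lambda_n}\le\frac{(1-\delta)a'\coth a}{1-\eta}=\frac{(1+s)a'}{(1-\eta)\sinh a}.$$

This is below $\chi'$ if we take $\delta$ close to $1/\Theta$, then $a'$ close to $a$, and then $\eta$ small. □

## 4. A Mechanism for Limiting Overpayment

### 4.1. The Mechanism

We retain the two-stage design of Papakonstantinou et al. (2011). Take $s$ from Table 1 and a rule $f=f_n$ of rate $\lambda=\lambda_n$, with $n$ large. Put $m=\max_{1\le\theta\le\Theta}(F(\theta)-\theta)$.

---

**Mechanism 1**

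**1. First Stage**

1.1 The agents report costs $\widehat c_i$, which determine the winners and $p$.

1.2 If the outcome is observed or the class is plain, there is no audit, and $J_i=1$ for all $i$.

1.3 Otherwise, each agent is the *target* of an audit with probability $\lambda^{-2}$. These events are disjoint and independent of the reports. If there is a target, all other agents are *referees*. An agent is told only whether it is a referee. Set

$$J_i=\frac{\mathbf 1\{i\text{ is the target}\}}{\Pr(i\text{ is the target}\mid i\text{ is not a referee})}.$$

**2. Second Stage**

2.1 Referees are asked for precision $\Theta$. Each winner that is not a referee is asked for a maximiser $\theta_i$ of $pF(\theta)-\widehat c_i\theta$ on $[1,\Theta]$. The remaining agents do no work and receive nothing.

2.2 Agent $i$'s reference is $x_0$ if this is observed, and otherwise the fused report of the other working agents. In the pairwise classes it is instead the report of one other working agent, who is a referee if there is an audit. Let $v_i$ be the reference's variance and $r_i$ the residual. Note that $v_i\le s$ whenever $J_i\ne0$.

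2.3 A referee receives $H\Theta-H\Theta^2(r_i^2-v_i-1/\Theta)$.

2.4 A winner that is not a referee receives $p(F(1)-m)$. If $J_i\ne0$, it also receives

$$pJ_i\big[\mathbb E_Zf(r_i+\sqrt{s-v_i}\,Z)-F(1)\big].$$

---

The mechanism belongs to the intended class, and it is monotone if $f$ is.

### 4.2. Economic Properties of the Mechanism

**Theorem 1.** *Mechanism 1 is incentive compatible and individually rational.*

*Proof.* Suppose that the other agents are truthful and obedient. A referee that chooses $\theta$ and $b$ expects to receive $H\Theta-H\Theta^2(1/\theta+b^2-1/\Theta)$. Its marginal reward is at least $H$, so $\theta=\Theta$ and $b=0$ are optimal. Its utility is then $(H-c_i)\Theta\ge0$. Neither this utility nor the chance of refereeing depends on its cost report.

Any other winner expects to receive $p(u(1/\theta,b)-m)$, where $p$ does not depend on its winning report. By (a), $b=0$ is optimal. By (b), $F(\theta)-m\le\theta$ on $(0,\Theta]$, with equality at some $\theta\ge1$.

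Winning is therefore unprofitable if $c_i>p$, and gives non-negative utility if $c_i\le p$. In the latter case, (b) places an optimal precision in $[1,\Theta]$. Truthful and obedient play is thus a best response. □

**Theorem 2.** *Uniformly over cost profiles, a winner's expected payment is at most $p+(p-c_i+o(1))/\lambda$, and a loser's is $O(\lambda^{-2})$. Every payment has variance $O(\lambda^2(1+\operatorname{var}(f)))$.*

*Proof.* If $\theta_i>1$, optimality gives $F'(\theta_i)\ge c_i/p\ge1/H$. By (c),

$$\theta_i-1\le\frac{\ln(p/c_i)+o(1)}\lambda.$$

Since $m\ge F(1)-1$, integrating (c) gives

$$p(F(\theta_i)-m)\le p+p\int_1^{\theta_i}F'\le p+\frac{p-c_i+o(1)}\lambda.$$

Refereeing has probability $O(\lambda^{-2})$ and a payment with bounded second moment. The fixed payment in step 2.4 is bounded, by (c). Finally, $\varphi_{1/\theta_i+s}\le\sqrt\Theta\,\varphi_{1+s}$ and $\mathbb EJ_i^2=O(\lambda^2)$. Jensen's inequality gives the variance bound. □

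## 5. A Lower Bound for All Mechanisms

We now show that no mechanism improves on these exponents. We first reduce a mechanism to rules. We then limit how quickly a rule's marginal reward can fall, and convert this limit into overpayment.

### 5.1. Reduction to Rules

Say that a rule with reference variance $s$ *sustains unit precision up to* $\Theta$ if

$$u(1/\theta,b)-u(1,0)\le\theta-1\qquad(1/2<\theta\le\Theta,\ b\in\mathbb R).\tag{7}$$

When $\Theta>1$, this implies $F'(1)=1$.

Fix a mechanism of variance at most $V$, a cost profile and a winner $i$. In the plain class, let $s_*$ be the variance of the other winners' fused report. In the plain pairwise class, let it be the least variance of another winner's report. Otherwise let $s_*=s$.

**Lemma 3.** *For almost every recommendation $\theta_i$ there is a rule $f$, with reference variance $s_*\theta_i$, such that:*

1. *choosing precision $\theta_i\theta$ and shift $b/\sqrt{\theta_i}$ gives conditional expected payment $c_i\theta_iu(1/\theta,b)$, for $1/2<\theta\le\Theta/\theta_i$;*
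2. *$f$ sustains unit precision up to $\Theta/\theta_i$;*
3. *the expectation of $\operatorname{var}(f)$ over $\theta_i$ is at most $NV$.*

*If the mechanism is monotone, so is $f$.*

*Proof.* Condition first on all of the centre's randomness. The differences among the other reports are independent of their fused error and of agent $i$'s error. Averaging over these differences leaves a function of the residual against the fused report. If $x_0$ is observed, we average over all the other errors instead. If there is no reference at all, the payment is constant.

The reference has variance at least $s_*$, so averaging over the excess noise gives a function of a residual with reference variance exactly $s_*$. These steps preserve the expected payment for every action considered. They are conditional expectations, so they do not increase variance.

For a pairwise payment, smooth each $f_j$ to reference variance $s_*$ and evaluate all the terms against one common reference. Given agent $i$'s error, the conditional mean is unchanged and the original terms were independent. By the Cauchy–Schwarz inequality, the conditional variance grows by a factor of at most $N$. Hence so does the total variance.

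Now average over the centre's randomness given $\theta_i$, and call the result $\tilde f$. Put $f(r)=\tilde f(r/\sqrt{\theta_i})/(c_i\theta_i)$. This gives the first property, and the third follows because variance is convex and $c_i\theta_i\ge1$. Obedience gives (7) almost surely on a countable dense set of actions, and so for all actions by continuity. Every step preserves monotonicity. □

### 5.2. Analysis of the Marginal Reward

**Lemma 4.** *Let $f_n$ have reference variance $s_n\to s$ and sustain unit precision up to $\Theta_n\to\Theta$. Suppose that $\operatorname{var}(f_n)\le V_n\to\infty$, and put $\lambda_n=\ln V_n/\chi(s)$. Then, whenever $x_n\to x>0$,*

$$\liminf\lambda_n\big[F_n(1+x_n/\lambda_n)-F_n(1)\big]\ge1-e^{-x}.\tag{8}$$

*If the rules are monotone, (8) also holds with $\lambda_n=\ln V_n/(1+s)$.*

*Proof.* Subtract a constant so that $F_n(1)=0$. Replace $f_n$ by its even part, which preserves $F_n$, (7) and the variance bound. Steps 1–4 also allow $\Theta=\infty$, with $\alpha/\sinh\alpha=1$ at $\alpha=0$. We use this case in Step 5.

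*Step 1: a positive measure.* Fix $\delta\in(1/\Theta,1)$, and put $\omega=1-\delta$ and $B=\omega/\delta$. For large $n$, (7) gives $u_n(\delta,y)\le B$ for all $y$. Hence

$$m_n(dy)=\big(B-u_n(\delta,y)\big)\varphi_\omega(y)\,dy$$

is a positive even measure of mass $B$. For $\delta<\tau<2$ and $w=\omega/(\tau-\delta)$, Gaussian convolution gives

$$B-u_n(\tau,b)=\sqrt w\,e^{-wb^2/2\omega}\int e^{-(w-1)y^2/2\omega}\cosh(wby/\omega)\,m_n(dy).\tag{9}$$

*Step 2: three circles.* The Gaussian integral defining

$$\Phi_n(z)=u_n\big(1+(1+s_n)z,\,0\big)$$

extends analytically to $|z|<1$. There the Cauchy–Schwarz inequality gives

$$|\Phi_n(z)|\le\sqrt{V_n}\,(1-|z|^2)^{-1/4}.$$

For $\delta<\delta'<1$, consider the complex $\tau$-disc with diameter $[\delta',1]$. On it, $\operatorname{Re}w\ge1$ and $|w|$ is bounded. By analytic continuation, (9) with $b=0$ bounds $u_n(\tau,0)$ there, uniformly in $n$. We may take $\delta$ and $\delta'$ arbitrarily close to $1/\Theta$. So for any $0<\ell<(1-1/\Theta)/(1+s)$, the $\Phi_n$ are eventually uniformly bounded on the disc with diameter $[-\ell,0]$.

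Take $\ell<R<1$ and define $a>0$ by $\cosh a=R/\ell$. The map

$$\zeta(z)=\frac{z/R+e^{-a}}{1+e^{-a}z/R}$$

takes $|z|=R$ to $|\zeta|=1$, and the boundary of the small disc to $|\zeta|=e^{-a}$. Hadamard's three circles theorem states that the logarithm of the maximum modulus is convex in $\ln|\zeta|$. For $0<z<R$ it gives

$$\ln|\Phi_n(z)|\le O(1)+\frac{\ln V_n}{2a}\ln\big(e^a\zeta(z)\big),\qquad\ln\big(e^a\zeta(z)\big)=\frac{2\sinh a}R\,z+O(z^2).$$

As $R$ and $\ell$ approach their upper limits, $a\to\alpha$. Therefore, for every $\eta>0$ and every sufficiently small fixed $d>0$,

$$|u_n(1+d,0)|\le e^{(1+\eta)d\lambda_n}\quad\text{for large }n.\tag{10}$$

*Step 3: a scaling limit.* Fix one value of $\delta$ in (9). Put $\xi=|y|/(\omega\sqrt{2\lambda_n})$, and let $\nu_n$ be the image of $\lambda_n\xi^2m_n$ under $y\mapsto\xi$. Differentiating (9) and using $F_n'(1)=1$ shows that $\nu_n$ has mass $1+1/(2\delta)$.

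Given $\eta>0$, take $d$ so small that (10) holds and $d'=\omega d/(\omega+d)$ satisfies $(1+\eta)d<(1+2\eta)d'$. By (9) and (10),

$$\int e^{d'\lambda_n\xi^2}dm_n\le e^{(1+2\eta)d'\lambda_n}$$

for large $n$. Hence, for every fixed $L\ge0$,

$$\int_{\xi^2\ge1+3\eta}e^{L\xi^2}d\nu_n\le\lambda_ne^{(L+1)(1+3\eta)}e^{-\eta d'\lambda_n}\to0.\tag{11}$$

It suffices to prove (8) along a further subsequence of any given subsequence. We may therefore assume that $\nu_n$ converges weakly to a measure $\nu$ on $[0,1]$ of the same mass.

In (9), substitute $w=1+x/(\omega\lambda_n)$ and $wb=\beta/\sqrt{2\lambda_n}$. The corresponding precision is $1+x/\lambda_n+O(\lambda_n^{-2})$. The factor before the integral is

$$E_n=1+\frac{x-\beta^2/2}{2\omega\lambda_n}+O(\lambda_n^{-2}).$$

Define the continuous function

$$K(x,\beta,\xi)=\frac{1-e^{-x\xi^2}\cosh\beta\xi}{\xi^2},\qquad K(x,\beta,0)=x-\beta^2/2.$$

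By (11), and locally uniformly in $(x,\beta)$,

$$\lambda_nu_n=\lambda_nB(1-E_n)+E_n\int K\,d\nu_n\longrightarrow\int K\,d\mu.\tag{12}$$

Here $\mu$ is $\nu$ minus an atom of mass $1/(2\delta)$ at zero. It has total mass 1 and is positive away from zero.

*Step 4: the atom at zero is non-negative.* By (7) and (12), $\int K\,d\mu\le x$ for all $x>0$ and all $\beta$. Take $\beta=L\sqrt x$. With $v=\xi\sqrt x$,

$$K/x=(1-e^{-v^2}\cosh Lv)/v^2.$$

This is bounded in $v$, equals $1-L^2/2$ at zero, and vanishes at infinity. Letting $x\to\infty$ gives $\mu(\{0\})(1-L^2/2)\le1$ for every $L$, so $\mu(\{0\})\ge0$.

Thus $\mu$ is a probability measure on $[0,1]$. At $\beta=0$, the limit in (12) is

$$\int\!\!\int_0^xe^{-t\xi^2}dt\,d\mu(\xi)\ge1-e^{-x},$$

which proves (8).

*Step 5: monotone rules.* Consider $f_n(\sqrt{1+s_n}\,r)/(1+s_n)$ as a rule with reference variance zero. Its expected score $G_n$ satisfies

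$$F_n(\theta)=(1+s_n)\,G_n\Big(1+\frac{\theta-1}{1+s_n\theta}\Big),$$

so $G_n'(1)=1$. Since the rule is monotone, $G_n$ is concave and shifts do not help. The new rule therefore sustains unit precision up to infinity.

Apply Steps 1–4 to it with $s=0$ and $\Theta=\infty$, for which $\chi=1$. The displayed identity then gives (8) with $\lambda_n=\ln V_n/(1+s)$. □

### 5.3. Analysis of the Expected Payment

For the rest of this section, fix a class from Table 1. Write $\chi=\chi(s)$, or $\chi=1+s$ if only monotone mechanisms are allowed.

**Theorem 3.** *Consider mechanisms in the class with overpayment at most $\varepsilon_n\to0$ and variance at most $V_n\to\infty$. Put $\lambda_n=\ln V_n/\chi$. At every cost profile, each winner's expected payment $T_n$ satisfies*

$$\liminf\lambda_n(T_n-p)\ge p-c_i.$$

*Proof.* Fix the other costs. Let $U_n(c)$ and $\bar\theta_n(c)$ be agent $i$'s utility and expected precision when its cost is $c$. Incentive compatibility gives

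$$U_n(c')\ge U_n(c)+(c-c')\bar\theta_n(c).$$

Hence $\bar\theta_n$ is non-increasing and $U_n(c)=U_n(p)+\int_c^p\bar\theta_n$. The agent wins for every $c<p$. Writing $D_n=\lambda_n(\bar\theta_n-1)$ and using $U_n(p)\ge0$, we obtain

$$\lambda_n(T_n-p)\ge c_iD_n(c_i)+\int_{c_i}^pD_n(c)\,dc\ge0.\tag{13}$$

Losers have non-negative expected payments. So (13) and the overpayment bound imply that, at every profile, every winner's expected precision is at most $1+MH\varepsilon_n$. In particular, $s_*\to s$ in the plain classes.

We may assume that $c_i<p$ and that the lower limit is finite. Pass to a subsequence attaining it. By (13), the non-increasing functions $D_n$ are uniformly bounded on $[c_i,p)$. By Helly's selection theorem, we may assume that they converge pointwise to some $D\ge0$.

Fix $c_i\le c'<c<p$, and apply Lemma 3 at cost $c$. Call a recommendation *good* if $\theta_i\le1+\sqrt{\varepsilon_n}$ and its rule has variance at most $V_n\ln V_n$. By Markov's inequality, a recommendation is good with probability tending to 1. Since $\ln(V_n\ln V_n)\sim\ln V_n$, Lemma 4 gives (8) along every sequence of good recommendations, and hence uniformly over them.

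Let an agent with cost $c'$ report $c$. It multiplies a good recommendation by $1+x/\lambda_n$, where $x=\ln(c/c')$, and obeys any other. This deviation gives

$$U_n(c')\ge U_n(c)+(c-c')\bar\theta_n(c)+\frac{c(1-e^{-x})-c'x-o(1)}{\lambda_n}.$$

In the limit,

$$\int_{c'}^c\big(D(t)-D(c)\big)\,dt\ge c-c'-c'\ln(c/c')=\frac{(c-c')^2}{2c}+O\big((c-c')^3\big).$$

Thus $-D'(c)\ge1/c$ wherever $D$ is differentiable. As $D$ is non-increasing and non-negative, $D(c)\ge\ln(p/c)$. Substituting into (13) gives

$$\liminf\lambda_n(T_n-p)\ge c_i\ln(p/c_i)+\int_{c_i}^p\ln(p/c)\,dc=p-c_i.\qquad\square$$

Theorems 2 and 3 agree at each cost profile. Taking the worst profile gives our main result.

**Theorem 4.** *For fixed $N,M,H,\Theta$ and each class in Table 1,*

$$\lim_{\varepsilon\to0}\varepsilon\ln V(\varepsilon)=(1-1/H)\,\chi(s).$$

*For the monotone mechanisms in that class, the limit is $(1-1/H)(1+s)$.*

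*Proof.* For the upper bound, fix $\chi'>\chi$. Use the rules of Lemma 2 in Mechanism 1, or those of Lemma 1 in the monotone case. By Theorem 2, the overpayment is at most $(1-1/H+o(1))/\lambda_n$, and the logarithm of the variance is at most $(\chi'+o(1))\lambda_n$. Since $\lambda_{n+1}/\lambda_n\to1$, this covers all small $\varepsilon$.

For the lower bound, take mechanisms with overpayment at most $\varepsilon_n\to0$ and variance $V_n'$. Apply Theorem 3 with $V_n=\max(V_n',1/\varepsilon_n)$, at the profile where $M$ agents have cost 1 and the rest have cost $H$. It gives $\liminf\varepsilon_n\ln V_n\ge(1-1/H)\chi$. The same holds for $V_n'$, because $\varepsilon_n\ln(1/\varepsilon_n)\to0$. □

### 5.4. Discussion

Equation (1) can be written as $\chi(s)=(1-1/\Theta)\,\alpha\coth\alpha$, which is strictly increasing in $s$. At equal overpayment, losing the outcome therefore raises the least variance to the power $\chi(s)/\chi(0)+o(1)$, and this ratio exceeds 1. Fusion is strictly better than pairwise scoring when audits are allowed. It is also strictly better among plain mechanisms when $M\ge3$. Table 2 gives an example.

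**Table 2:** Exponents for $N=7$, $M=4$ and $\Theta=2$.

| Class | $\chi(s)$ | $\chi(s)/\chi(0)$ | Monotone: $1+s$ |
|---|---|---|---|
| Outcome observed | 0.760 | 1 | 1 |
| Self-verifying | 0.794 | 1.044 | 1.083 |
| Plain | 0.883 | 1.161 | 1.333 |
| Pairwise | 0.935 | 1.229 | 1.5 |
| Plain and pairwise | 1.066 | 1.401 | 2 |

The shape of the rule can matter more than access to the outcome. In this example, plain fusion with Hermite rules has a smaller exponent than every monotone mechanism that sees $x_0$.

## 6. Related Work

The closest work is Papakonstantinou et al. (2011), from which we take the two-stage design and the comparison of fusion with the peer prediction method of Miller et al. (2005). Their self-verifying mechanism loses nothing in expected payment, because its agents work at capacity and so cannot overshoot. Their variance comparison is a simulation of total payments under one rule. We consider agents with spare capacity and optimise over mechanisms. Monotone pairwise scoring remains in use, for example in Song et al. (2026).

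Osband (1989) studies forecasters with private costs of precision. Cai et al. (2015) elicit effort through quadratic comparisons with other agents' data, when the effect of effort is known. Hu et al. (2026) give approximately truthful auctions for data whose quality is private but exogenous. Wu (2026) shows that threshold rules maximise the precision of a single Gaussian agent with known costs, under limited liability and a budget, even when the principal sees only a noisy signal. Theorem 4 shows that such rules have a strictly suboptimal exponent in our problem.

Melumad and Reichelstein (1989) and Caillaud et al. (1992) give conditions under which noisy observation of a risk neutral agent costs nothing, exactly or approximately. The idea of deconvolving a reward schedule belongs to this literature. To our knowledge, the least variance needed for such an approximation has not previously been determined for self-verifying procurement.

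Several ingredients of the proofs are borrowed. Rare large penalties are due to Mirrlees (1999), and the sufficiency of a weighted peer average appears in Holmström (1982). Hadamard's convexity theorems have been used to find statistical exponents, for example by Polyanskiy et al. (2017). The limit in Lemma 4 is modelled on Widder's (1963) representation of positive solutions of the heat equation as mixtures of exponentials.

## 7. Conclusions and Future Work

We have determined the exponential rate at which payment variance must grow as truthful procurement of Gaussian estimates approaches the Vickrey payment. One formula covers an observed outcome, fusion and pairwise scoring. In each case, approaching the optimum requires sometimes paying more for a larger disagreement.

The results are asymptotic, and do not identify the best rule at moderate overpayment. They assume linear costs and a common, known precision limit. They also make truthful play an equilibrium without excluding other equilibria or collusion. Private precision limits are a natural next case, since an agent's limit sets the size of the inner disc in Lemma 4.
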